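# Minimax Estimator Selection for Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among off-policy estimators is difficult because the logs contain no ground truth to validate against. Tucker & Lee (2021) compete with an error bound for the best estimator when the candidates are ordered by bias and variance. We determine what selection costs when the candidates are arbitrary and error is averaged over a population of target policies. A simple procedure matches the realized error of the best of $M$ candidates, with leading constant one and a remainder that is optimal at high confidence for every choice of dynamics. The remainder vanishes exactly when the population's mixture policy can be evaluated. It can be of order $(\log M)/n$ even when evaluating any one target takes exponentially many trajectories. For contextual bandits, and for known dynamics, we find the minimax rate for every logging policy, population and sample size: up to universal constants, selecting among $M$ estimators is as hard as estimating the hardest $\log_2 M$ linear contrasts of the policy values.

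## 1. Introduction

A practitioner who wants to evaluate policies from logged data can use importance weighting, a fitted model, or one of many hybrids, each with its own hyperparameters. In supervised learning, $n$ held-out examples are enough to compete with the best of $M$ arbitrary predictors, at a cost of order $(\log M)/n$ in squared error (Tsybakov, 2003).

Su et al. (2020) and Tucker & Lee (2021) start from the lack of such a tool in off-policy evaluation. Their ideal is to match the realized error of the best estimator. Their theorems match an upper bound on that error, and are informative when bias grows along a known ordering of the candidates. This leaves open when an analogue of cross-validation exists and what it must cost.

We study these questions for an arbitrary distribution over target policies. A single target is a special case. Larger populations are also natural, since an estimator is usually applied to many policies and benchmarks score it that way (Fu et al., 2021). We show the following.

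- In any environment, a procedure that needs no ordering, confidence bounds or bound on the importance weights competes with the best candidate. Its remainder is optimal when the failure probability is at most $1/M$ (Theorem 1).
- Consistent selection is possible if and only if the mixture of the targets can be evaluated (Corollary 1.1).
- With known dynamics, the minimax cost for every $M$ is the value of a semidefinite program, up to universal constants (Theorem 2). This extends to contextual bandits with an unknown context distribution (Corollary 2.1).
- Not knowing the dynamics costs a further factor of at most order $\log M$, and can cost order $\log M/\log\log M$ (Theorem 3).

## 2. Background

A trajectory $Z$ lists the observations and actions of an episode. In a contextual bandit it is a context and an action. It has law $\mu$ under the logging policy. Under a target policy $\pi$ it has density $w_\pi$ with respect to $\mu$. The weight $w_\pi$ is a product of ratios of action probabilities, so it is known even when the dynamics are not.

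The return $R\in[0,1]$ has an arbitrary unknown law given $Z$, with mean $r(Z)$. In particular, we assume no Markov structure, and our lower bounds use returns that may depend on the whole trajectory.

Let $\rho$ be a known distribution over target policies. We take the sets of policies and trajectories to be finite.[^1] Unmarked norms and inner products are those of $L^2(\rho)$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. Define

$$(Tf)(\pi)=\mathbb E_\mu[w_\pi f],$$

so that the vector of true policy values is $\theta^*=Tr$.

We are given $M\ge2$ candidates $\hat\theta_1,\dots,\hat\theta_M$, each assigning a value in $[0,1]$ to every policy. They may be built in any way from training data, and we treat them as fixed. We also hold $n$ independent logged pairs $(Z_t,R_t)$. The goal is to compete with $\min_i\|\hat\theta_i-\theta^*\|$.

For a unit vector $g$, we call $\langle g,\theta^*\rangle$ a *contrast*. It has its own importance weight:

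$$\langle g,\theta^*\rangle=\mathbb E[w_g(Z)R],\qquad w_g:=T^*g=\mathbb E_{\pi\sim\rho}[g(\pi)w_\pi].$$

Because of the averaging, $w_g$ can be far smaller than the individual weights. Throughout, $C$ is a universal constant that may change between occurrences, and $\asymp$ means equality up to universal factors.

[^1]: No constant depends on their sizes. The upper bound in Theorem 1 holds on general spaces with the same proof, whenever the mixture of the target laws has a density with respect to $\mu$. Then $w_g$ is the density of the $g$-weighted mixture. This allows deterministic targets with continuous actions.

### 2.1. SLOPE

For a single target, Su et al. (2020) select an estimator by Lepski's principle. Suppose that the deviations of the estimators are bounded with high probability by a known nonincreasing sequence $\mathrm{CNF}(i)$. Tucker & Lee (2021) sharpen the guarantee to

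$$|\hat\theta_{\hat i}-\theta^*|\le(\sqrt6+3)\min_i\Big(\max_{j\le i}\mathrm{BIAS}(j)+\mathrm{CNF}(i)\Big).$$

This needs no held-out data. However, one badly biased estimator early in the order spoils the bound for all later ones.

### 2.2. Other approaches

Thomas & Brunskill (2016) and Nie et al. (2024) minimize estimates of the mean squared error. Saito et al. (2021) and Udagawa et al. (2023) validate on surrogate target policies. Cief et al. (2025) validate against an unbiased estimate for the single target, and their bound contains its variance. Bellman tournaments (Zhang & Jiang, 2021; Liu et al., 2025; van der Laan et al., 2026) use the Markov property to choose among fitted objects such as $Q$-functions or occupancy ratios, so they do not apply to black-box value estimates.

The minimax risk of evaluating one policy is studied by Li et al. (2015) and Wang et al. (2017), and determined for multi-armed bandits by Ma et al. (2022). Weighted cross-validation of a whole response curve is known in causal inference under overlap assumptions (van der Laan & Dudoit, 2003; Díaz & van der Laan, 2013). It is the closest precedent for the bounded-weight case of Corollary 1.1. To our knowledge, the minimax cost of selection for general logging and target policies has not been determined before.

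## 3. Methods

### 3.1. Selection in an unknown environment

The remainder in our first result is a modulus of continuity in the sense of Donoho & Liu (1991):

$$\omega(t)=\max\{\|Tf\|:\ |f|\le1,\ \|f\|_\mu^2\le t\}.$$

It measures how far a change in the returns can move the policy values while remaining small under the logging policy. It is nondecreasing, and satisfies $\min(1,\sqrt t)\le\omega(t)\le1$ and $\omega(at)\le\sqrt a\,\omega(t)$ for $a\ge1$. For a probability vector $p$, write $\hat\theta_p=\sum_ip_i\hat\theta_i$.

**Theorem 1.** *Let $0<\delta<1/16$. There is a procedure, which does not use the dynamics, that returns an index $\hat i$ and weights $p$ such that with probability at least $1-\delta$,*

$$\|\hat\theta_{\hat i}-\theta^*\|\le\min_i\|\hat\theta_i-\theta^*\|+C\,\omega\Big(\frac{\log(M/\delta)}n\Big),$$

$$\|\hat\theta_p-\theta^*\|^2\le\min_i\|\hat\theta_i-\theta^*\|^2+C\,\omega\Big(\frac{\log(M/\delta)}n\Big)^2.$$

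*Both bounds also hold in expectation.*

*Conversely, fix any dynamics. There are two candidates and two return laws, each making one candidate exact, with the following property. Every estimate $\hat\theta$, even one that knows $\mu$, satisfies*

$$\|\hat\theta-\theta^*\|\ge\frac16\,\omega\Big(\frac{\log(1/\delta)}n\Big)$$

*with probability greater than $\delta$ under one of the two laws.*

The bounds match up to a constant when $\delta\le1/M$. The best candidate has zero error in the lower bound, so allowing a larger leading constant would not reduce the remainder.

We first reduce selection to the estimation of contrasts. Comparing candidates along their differences follows Goldenshluger (2009), and the variance correction below is related to $Q$-aggregation (Dai et al., 2012). Let $d_{ij}=\|\hat\theta_i-\hat\theta_j\|$ and $g_{ij}=(\hat\theta_i-\hat\theta_j)/d_{ij}$, with $g_{ij}=0$ if $d_{ij}=0$. Given estimates $\hat c_{ij}=-\hat c_{ji}$ of $\langle g_{ij},\theta^*\rangle$, set

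$$\Delta_{ij}=\tfrac12\langle g_{ij},\hat\theta_i+\hat\theta_j\rangle-\hat c_{ij}.$$

Choose $\hat i\in\arg\min_i\max_j\Delta_{ij}$, and choose any probability vector $p$ with

$$\sum_ip_i\Big(2d_{ij}\Delta_{ij}+\tfrac12d_{ij}^2\Big)\le\tfrac12\sum_{i,l}p_ip_ld_{il}^2\quad\text{for all }j.\tag{1}$$

The right side equals $\sum_ip_i\|\hat\theta_i\|^2-\|\hat\theta_p\|^2$, so (1) is a convex feasibility problem.

**Lemma 1.** *A solution of (1) exists. With $\varepsilon=\max_{i,j}|\hat c_{ij}-\langle g_{ij},\theta^*\rangle|$,*

$$\|\hat\theta_{\hat i}-\theta^*\|\le\min_i\|\hat\theta_i-\theta^*\|+4\varepsilon,\qquad\|\hat\theta_p-\theta^*\|^2\le\min_i\|\hat\theta_i-\theta^*\|^2+2\varepsilon^2.$$

*Proof.* Consider the symmetric two-player game in which playing $j$ against $i$ earns $2d_{ij}\Delta_{ij}+d_{ij}^2/2$. Every finite symmetric game has a symmetric mixed equilibrium $p$ (Nash, 1951). Since $\Delta$ is antisymmetric, the equilibrium condition is (1).

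Let $L_i=\|\hat\theta_i-\theta^*\|^2$, minimized at $i^*$. Expanding the squares gives

$$|L_i-L_j-2d_{ij}\Delta_{ij}|\le2\varepsilon d_{ij}.\tag{2}$$

Hence $\Delta_{i^*j}\le\varepsilon$ for all $j$ (this is immediate when $d_{i^*j}=0$), and so $\Delta_{\hat ii^*}\le\varepsilon$. By (2),

$$L_{\hat i}-L_{i^*}\le4\varepsilon d_{\hat ii^*}\le4\varepsilon\big(\sqrt{L_{\hat i}}+\sqrt{L_{i^*}}\big),$$

which gives the first claim. For the second, (1) and (2) give

$$\|\hat\theta_p-\theta^*\|^2=\sum_ip_iL_i-\tfrac12\sum_{i,l}p_ip_ld_{il}^2\le L_{i^*}+\sum_ip_i\big(2\varepsilon d_{ii^*}-\tfrac12d_{ii^*}^2\big)\le L_{i^*}+2\varepsilon^2.\qquad\square$$

*Proof of Theorem 1.* We use the median of means (Nemirovsky & Yudin, 1983), which is known to adapt to the tails of a scalar variable (Dang et al., 2023). Let $B$ be the smallest odd integer with $B\ge\log_2(M^2/\delta)$. If $n<B$, the upper bounds are trivial because $\omega(t)\ge\min(1,\sqrt t)$. Otherwise form $B$ blocks of $N=\lfloor n/B\rfloor$ samples. Let $\hat c_{ij}$ be the median of the block averages of $w_{g_{ij}}(Z)R$.

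We claim that for each unit $g$ and $t>0$ there is a decomposition

$$w_g=u+v,\qquad\mathbb E_\mu|u|+\sqrt t\,\|v\|_\mu\le\omega(t).\tag{3}$$

If $\mu(w_g\ne0)\le t$, take $u=w_g$ and $f=\operatorname{sign}(w_g)$. Otherwise let $f$ be $w_g/\tau$ clipped to $[-1,1]$, where by continuity we can choose $\tau$ so that $\|f\|_\mu^2=t$. Take $v=\tau f$. In both cases the sum in (3) equals $\mathbb E_\mu[w_gf]=\langle g,Tf\rangle\le\omega(t)$.

Apply (3) with $t=1/N$. A block average has expected absolute error at most

$$2\,\mathbb E_\mu|u|+\|v\|_\mu/\sqrt N\le2\,\omega(1/N).$$

For $x\ge1$, its error therefore exceeds $32x\,\omega(1/N)$ with probability at most $1/(16x)$. The median has such an error only if more than half of the blocks do. A union bound gives

$$\Pr\big(\varepsilon>32x\,\omega(1/N)\big)\le M^2\,2^B(16x)^{-B/2}\le\delta x^{-B/2}.$$

Since $B\ge7$, this also gives $\mathbb E\varepsilon^2\le C\omega(1/N)^2$. As $1/N\le C\log(M/\delta)/n$, Lemma 1 proves the upper bounds.

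For the converse, consider Bernoulli returns with mean functions $r,r'$ taking values in $[1/3,2/3]$. Bounding KL divergence by $\chi^2$ divergence for each return, the two laws of the sample satisfy

$$\mathrm{KL}\le\tfrac92\,n\,\|r-r'\|_\mu^2.\tag{4}$$

Let $f$ attain $\omega(t)$ at $t=\log(1/\delta)/n$. Take $r_\pm=1/2\pm f/6$ and the candidates $Tr_\pm$. These are $\omega(t)/3$ apart, and $\mathrm{KL}\le\frac12\log(1/\delta)$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). This is at least $\frac12\sqrt\delta>2\delta$, which proves the claim. $\square$

The *mixture policy* draws $\pi\sim\rho$ at the start of an episode and then follows it. Its weight is $\bar w=\mathbb E_\rho w_\pi$. Let $\bar\omega$ be the modulus of this single policy.

**Corollary 1.1.** *For all $t>0$,*

$$\bar\omega(t)^2\le\omega(t)^2\le\min\{\bar\omega(t),\ \|\bar w\|_\infty t\}.$$

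*In particular, whatever the horizon, the procedure with $\delta=1/20$ satisfies*

$$\mathbb E\|\hat\theta_p-\theta^*\|^2\le\min_i\|\hat\theta_i-\theta^*\|^2+C\|\bar w\|_\infty\frac{\log M}n.$$

*Along any sequence of problems with $M$ fixed, the excess risk can be made to vanish uniformly over candidates and return laws if and only if the mixture policy can be evaluated with uniformly vanishing mean squared error.*

*Proof.* Jensen's inequality gives $(\mathbb E_\mu[\bar wf])^2\le\|Tf\|^2\le\mathbb E_\mu[\bar wf^2]$. If $f$ is feasible in the definition of $\omega(t)$, so is $f^2$. This proves the first display, and the second follows from Theorem 1.

By the same theorem, the excess risk can be made to vanish exactly when $\omega(1/n)\to0$. Its proof, applied to the mixture alone with $g=1$, shows that the mixture can be evaluated exactly when $\bar\omega(1/n)\to0$. The first display makes these conditions equivalent. $\square$

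### 3.2. The minimax rate

Theorem 1 does not settle the dependence on $M$ in expectation. To do so, suppose for now that $\mu$ is known. Define the cost of selection and the cost of estimating the hardest $k$ orthonormal contrasts:

$$\mathrm{SEL}(M)=\sup_{\hat\theta_1,\dots,\hat\theta_M}\ \inf_{\hat\theta}\ \sup\Big(\mathbb E\|\hat\theta-\theta^*\|^2-\min_i\|\hat\theta_i-\theta^*\|^2\Big),$$

$$\mathrm{EVAL}(k)=\sup_P\ \inf_{\hat\theta}\ \sup\ \mathbb E\|\hat\theta-P\theta^*\|^2.$$

The infima are over all estimates and the inner suprema are over return laws. The operator $P$ ranges over orthogonal projections of rank at most $k$.

Let $\Psi(k)$ be the maximum of $\sum_j\|Tf_j\|^2$ over finite families of functions $f_j$ such that

- (a) $\sum_jf_j(z)^2\le1$ for all $z$;
- (b) $\|\sum_ja_jf_j\|_\mu^2\le1/n$ for all unit vectors $a$;
- (c) $\sum_j\|f_j\|_\mu^2\le k/n$.

These are perturbations of the mean return. They are jointly bounded, each is hard to detect, and together they have an information budget of order $k$.

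**Theorem 2.** *For every $\mu$, $\rho$, $n\ge1$ and $M\ge2$, with $k=\lfloor\log_2M\rfloor$,*

$$\mathrm{SEL}(M)\asymp\mathrm{EVAL}(k)\asymp\Psi(k).$$

*A convex combination of the candidates attains the upper bound on $\mathrm{SEL}$, and a selected index attains*

$$\mathbb E\|\hat\theta_{\hat i}-\theta^*\|\le\min_i\|\hat\theta_i-\theta^*\|+C\sqrt{\Psi(k)}.$$

*The lower bound holds even if one candidate is known to be exact.*

With a single target, $\mathrm{EVAL}(1)$ is the full minimax risk of evaluation. Choosing between two arbitrary estimators is then as hard as evaluating the policy without them. This explains why single-target methods need extra structure, such as an ordering. At the other extreme, once $k$ reaches the number of policies, the theorem gives the minimax risk of evaluating the whole population.

The rate has a simple form for large samples. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T^*T$, whose sum is $\mathbb E_\rho\mathbb E_\mu w_\pi^2$. Dropping (a) gives

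$$\Psi(k)\le\frac{\lambda_1+\dots+\lambda_k}n.$$

Equality holds when $n\mu(z)\ge1$ on the support of $\mu$, since (b) then implies (a). In this regime evaluation pays for all the eigenvalues, while selection pays for the top $\log_2M$.

*Proof.* Write $\Psi=\Psi(k)$. The constant function $n^{-1/2}$ shows that $\Psi\ge1/n$. Steps 1 and 2 prove the upper bounds, and steps 3 and 4 the lower bounds.

**1. Splitting the weights.** In terms of the positive semidefinite operator $X=\sum_jf_j\otimes f_j$ on $L^2(\mu)$, we maximize $\operatorname{tr}(T^*TX)$ subject to

$$X(z,z)\le1,\qquad X\preceq I/n,\qquad\operatorname{tr}X\le k/n,$$

where $X(z,z')=\sum_jf_j(z)f_j(z')$. A small multiple of $I$ is strictly feasible. Strong duality therefore gives a function $\gamma\ge0$, an operator $\Lambda\succeq0$ and a number $\lambda\ge0$ with

$$T^*T\preceq S:=\Gamma+\Lambda+\lambda I,\qquad\mathbb E_\mu\gamma+\frac{\operatorname{tr}\Lambda}n+\frac{\lambda k}n=\Psi.$$

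Here $\Gamma$ is multiplication by $\gamma$. Now increase $\lambda$ to $n\Psi/k$. This preserves $T^*T\preceq S$ and makes $S$ invertible. Write $T=T_1+T_2+T_3$, where

$$T_1=TS^{-1}\Gamma,\qquad T_2=TS^{-1}\Lambda,\qquad T_3=\lambda TS^{-1}.$$

If $0\preceq Q\preceq S$, then $QS^{-1}T^*TS^{-1}Q\preceq QS^{-1}Q\preceq Q$. So $T_1^*T_1\preceq\Gamma$, $T_2^*T_2\preceq\Lambda$ and $T_3^*T_3\preceq\lambda I$. As $|r|\le1$,

$$\|T_1r\|^2\le\Psi,\qquad\|T_2\|_{\mathrm{HS}}^2\le n\Psi,\qquad\|T_3\|_{\mathrm{op}}^2\le n\Psi/k.\tag{5}$$

**2. Estimating the parts.** We ignore $T_1r$, estimate $T_2r$ as a vector, and estimate $T_3r$ only along the directions $g_{ij}$.

Write $T_2f=\mathbb E_\mu[W(Z)f(Z)]$, so that $\mathbb E_\mu\|W\|^2=\|T_2\|_{\mathrm{HS}}^2$. Then $\hat v=\frac1n\sum_tR_tW(Z_t)$ satisfies $\mathbb E\|\hat v-T_2r\|^2\le\Psi$. Let $u_{ij}=T_3^*g_{ij}$ and $\tau=n\sqrt\Psi/k$, and set

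$$\hat c_{ij}=\langle g_{ij},\hat v\rangle+\frac1n\sum_tR_t\,u_{ij}(Z_t)\,\mathbf 1\{|u_{ij}(Z_t)|\le\tau\}.$$

By (5), $\|u_{ij}\|_\mu^2\le n\Psi/k$. Truncation therefore adds a bias of at most $\|u_{ij}\|_\mu^2/\tau\le\sqrt\Psi$. For $x\ge3$, Bernstein's inequality shows that, with probability at least $1-2e^{-kx}$, the last average differs from its mean by at most

$$\sqrt{2x\Psi}+\frac{2\tau kx}{3n}\le3x\sqrt\Psi.$$

There are at most $M^2/2\le16^k/2$ unordered pairs. The largest of these deviations thus exceeds $3x\sqrt\Psi$ with probability at most $e^{3-x}$. Adding the error terms gives $\mathbb E\varepsilon^2\le C\Psi$, and Lemma 1 gives both upper bounds for selection.

If $P$ has rank at most $k$, then (5) gives $\|P(T_2+T_3)\|_{\mathrm{HS}}\le2\sqrt{n\Psi}$. The corresponding sample average estimates $P\theta^*$ with variance at most $4\Psi$ and squared bias at most $\Psi$. Hence $\mathrm{EVAL}(k)\le5\Psi$.

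**3. Reducing to $k$ perturbations.** The optimal family may have many more than $k$ members, and its signed sums need not be bounded. We address both problems with the Riesz product of Salem & Zygmund (1947), a device also used in proofs of Grothendieck's inequality (Blei, 2014). For signs $\xi_j$ and reals $a_j$ with $\sum_ja_j^2\le1$, let

$$\mathcal R(\xi;a)=\operatorname{Im}\prod_j\big(1+\sqrt{-1}\,\xi_ja_j\big).$$

Then $|\mathcal R|\le\prod_j(1+a_j^2)^{1/2}\le\sqrt e$. Also, $\mathcal R$ is affine in $\xi_j$ with slope

$$a_j\operatorname{Re}\prod_{l\ne j}\big(1+\sqrt{-1}\,\xi_la_l\big).$$

This slope is at most $\sqrt e\,|a_j|$ in absolute value and has mean $a_j$ under uniform signs. In particular, $\mathbb E[\xi_j\mathcal R]=a_j$.

Take a family attaining $\Psi$. An orthogonal transformation of the family preserves the objective and (a)–(c), so we may assume that the $Tf_j$ are orthogonal. By (b), each member has mass $\|f_j\|_\mu^2\le1/n$.

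Place the members one at a time into the currently lightest of $k$ groups $J_1,\dots,J_k$. By (c), the lightest group always has mass at most $1/n$. Every group therefore ends with mass at most $2/n$. Put

$$\sigma_l^2=\sum_{j\in J_l}f_j^2,\qquad\Psi_l=\sum_{j\in J_l}\|Tf_j\|^2,$$

and discard groups with $\Psi_l=0$. For signs $\eta=(\eta_j)_{j\in J_l}$, define

$$g_l=\Psi_l^{-1/2}\sum_{j\in J_l}\eta_jTf_j,\qquad\phi_l=\frac{\sigma_l}{\sqrt{2e}}\,\mathcal R\big(\eta;(f_j/\sigma_l)_{j\in J_l}\big),$$

with $\phi_l=0$ where $\sigma_l=0$.

For every choice of signs, the $g_l$ are orthonormal and $\phi_l^2\le\sigma_l^2/2$. Under uniform signs, $\mathbb E\langle g_l,T\phi_l\rangle=\sqrt{\Psi_l/(2e)}$. In each group, fix signs that reach this average. We now have at most $k$ functions satisfying

$$\sum_l\phi_l^2\le1,\qquad\|\phi_l\|_\mu^2\le\frac1n,\qquad\sum_l\langle g_l,T\phi_l\rangle^2\ge\frac\Psi{2e}.\tag{6}$$

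**4. The hard candidates.** For each sign vector $\xi$ indexed by the groups, take Bernoulli returns with mean

$$r_\xi=\tfrac12+\tfrac1{12}\mathcal R\big(\xi;(\phi_l)_l\big)\in[1/3,2/3].$$

The candidates are $\theta_\xi=Tr_\xi$. There are at most $2^k\le M$ of them, and we repeat one if necessary. Under each of these return laws, one candidate is exact.

We follow the argument of Assouad (1983), with $\xi$ uniform. Fix $l$ and all signs except $\xi_l$. The two mean functions differ by at most $|\phi_l|/3$. By (4), (6) and Pinsker's inequality, the two laws of the sample are within total variation distance $1/2$.

Let $\zeta_l$ be the change in $\langle g_l,\theta_\xi\rangle$ as $\xi_l$ goes from $-1$ to $1$. The squared distances from any number to the two values sum to at least $\zeta_l^2/2$, and the two laws share mass at least $1/2$. So any estimate of this contrast has risk at least $\zeta_l^2/8$, averaged over $\xi_l$.

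Over the other signs, $\zeta_l$ has mean $\langle g_l,T\phi_l\rangle/6$. By Jensen's inequality and (6), every $\hat\theta$ satisfies

$$\mathbb E\sum_l\langle g_l,\hat\theta-\theta_\xi\rangle^2\ge\frac1{288}\sum_l\langle g_l,T\phi_l\rangle^2\ge\frac\Psi{576e}.$$

The sum on the left is at most $\|\hat\theta-\theta_\xi\|^2$. It is also at most $\|\hat\theta-P\theta_\xi\|^2$, where $P$ projects onto the span of the $g_l$. This bounds both $\mathrm{SEL}(M)$ and $\mathrm{EVAL}(k)$ from below. $\square$

In a contextual bandit, $\mu$ need not be known. Write $\Psi_\nu$ for the value of the program when contexts have law $\nu$. Let $\hat\nu$ be the empirical law of the $n$ held-out contexts.

**Corollary 2.1.** *In a contextual bandit with unknown $\nu$, running steps 1 and 2 with $\hat\nu$ in place of $\nu$ gives*

$$\mathbb E\|\hat\theta_p-\theta^*\|^2\le\min_i\|\hat\theta_i-\theta^*\|^2+C\,\mathbb E\Psi_{\hat\nu}(k).$$

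*The minimax cost of selection over all context and return laws is therefore $\asymp\sup_\nu\Psi_\nu(k)$.*

*Proof.* Step 2 uses only that the samples are independent and that the laws of the $Z_t$ average to $\mu$. Given the contexts, this holds for the law induced by $\hat\nu$. The $\hat c_{ij}$ thus estimate the contrasts of the corresponding value vector $\theta^*_{\hat\nu}$, with conditional expected maximum squared error at most $C\Psi_{\hat\nu}(k)$.

Each coordinate of $\theta^*_{\hat\nu}$ is an average of $n$ independent variables in $[0,1]$, so $\mathbb E\|\theta^*_{\hat\nu}-\theta^*\|^2\le1/n\le\mathbb E\Psi_{\hat\nu}(k)$. Lemma 1 gives the upper bound. The lower bound is Theorem 2, applied to each $\nu$. $\square$

### 3.3. The cost of unknown dynamics

Since $\omega(1/n)^2\le\Psi(k)$, the procedure of Theorem 1 with $\delta=1/20$ has excess risk at most $C\log M\cdot\mathrm{SEL}(M)$ in every environment. Corollary 2.1 might suggest that the extra factor can be removed in the worst case. With more than one step, almost all of it can be necessary.

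**Theorem 3.** *For each integer $m\ge2$ there is an $M$, with $m\le\log_2M\le Cm\log m$, such that every $n\ge m$ admits a three-step problem with the following properties.*

1. *For every choice of known dynamics, $\mathrm{SEL}(M)\le C/m$.*
2. *With unknown dynamics, there are $M$ candidates for which every estimate has worst-case risk at least $1/16$, even when one candidate is exact.*

*Proof.* Let $D$ be the smallest positive integer for which $q=2m(D+1)+1$ satisfies $2^D\ge q^3$. Then $D\le C\log m$. Set $M=2^q$.

The first action either ends the episode or continues. The second is an affine map $A:\mathbb F_2^D\to\mathbb F_2^q$. The environment then shows a state $s=(s_y)_{y\in\mathbb F_2^D}$ of signs, and the third action is a sign $a$. The dynamics are the law of $s$ given $A$.

The logging policy continues with probability $m/n$ and then acts uniformly. The targets are indexed by $x\in\mathbb F_2^q$, and $\rho$ is uniform. Target $x$ always continues, draws $y$ uniformly, draws $A$ uniformly subject to $A(y)=x$, and plays $a=s_y$. On episodes that continue,

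$$w_g=\frac nm\,2^{-D}\sum_y(1+as_y)\,g(A(y)),$$

and $w_g=0$ on the others.

**1. Known dynamics.** Collect at most $q$ orthonormal functions into a vector $G(x)$. Then $\mathbb E\,GG^\top=I$ and $\mathbb E|G|^2\le q$. Split $G=G'+G''$, where $G'=G\,\mathbf 1\{|G|\le q\}$. For uniform $A$, the points $A(y)$ are uniform and pairwise independent.

The matrix $\Sigma=2^{-D}\sum_yG'(A(y))G'(A(y))^\top$ satisfies $\mathbb E\Sigma\preceq I$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_{\mathrm{HS}}^2\le q^32^{-D}\le1$. Applying Cauchy–Schwarz in each direction, whatever the dynamics,

$$\mathbb E\Big|2^{-D}\sum_y(1+as_y)G'(A(y))\Big|^2\le4\,\mathbb E\|\Sigma\|_{\mathrm{op}}\le8.$$

Since $\mathbb E|G''|\le1$, the same expression for $G''$ is at most

$$4\,\mathbb E\Big(2^{-D}\sum_y|G''(A(y))|\Big)^2\le4(1+q2^{-D})\le8.$$

The second moments of the weights of these contrasts therefore sum to at most $32n/m$. Importance sampling gives $\mathrm{EVAL}(q)\le32/m$, and Theorem 2 gives the first claim.

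**2. Unknown dynamics.** For $\alpha\in\mathbb F_2^q$, let $s_y=(-1)^{\alpha\cdot A(y)}$. Let the return be $(1+a)/2$ if the episode continues and $0$ otherwise. The values are

$$\theta_\alpha(x)=\tfrac12\big(1+(-1)^{\alpha\cdot x}\big).$$

Take these as the candidates. Any two are at squared distance $1/2$.

Draw $\alpha$ uniformly. An episode that continues reveals at most $D+1$ independent linear equations in $\alpha$, and nothing else about it. With probability at least $1/2$, at most $2m$ episodes continue, giving at most $q-1$ equations. The posterior is then uniform on $N\ge2$ points, so the posterior variance of $\theta_\alpha$ is $(1-1/N)/4\ge1/8$. The Bayes risk is at least $1/16$. $\square$

We do not have a formula for the expected cost with unknown multi-step dynamics. Theorems 1 and 2 determine it within a factor of order $\log M$.

## 4. Examples

**Disjoint targets.** Suppose that the law of each target is $\mu$ conditioned on a set $E_\pi$ of mass $\mu_\pi$, and that these sets are disjoint. Then

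$$\Psi(k)=\max\Big\{\sum_\pi\rho(\pi)x_\pi:\ 0\le x_\pi\le\min\Big(1,\frac1{n\mu_\pi}\Big),\ \sum_\pi\mu_\pi x_\pi\le\frac kn\Big\}.$$

Indeed, a feasible $x$ gives the feasible family $f_\pi=\sqrt{x_\pi}\,\mathbf 1_{E_\pi}$. Conversely, a feasible family gives $x_\pi=\sum_j(Tf_j)(\pi)^2$, and Cauchy–Schwarz turns (a), (b) and (c) into the three upper bounds. For $K$ equally weighted targets of mass $h$ each,

$$\mathrm{SEL}(M)\asymp\min\Big\{1,\ \frac{\log M}{nKh},\ \frac1{nh}\Big\}.\tag{7}$$

Evaluating these targets has minimax risk of order $\min\{1,1/(nh)\}$.

**Bandwidth selection.** Consider the continuous-action bandit studied by Su et al. (2020) and Tucker & Lee (2021), with uniform logging on an arbitrarily fine grid. Let the targets be uniform on windows of width $h$ that tile an interval of length $\ell$ around a base policy. By (7), the cost of selecting among any $M$ kernels, bandwidths or reward models is of order $\min\{1,(\log M)/(n\ell),1/(nh)\}$. For fixed $\ell$ and $M$, this is $O(1/n)$ uniformly as the targets become deterministic.

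**Long horizons.** Take two actions, horizon $H$, uniform logging, and the uniform population of all $2^H$ action sequences. Then $h=2^{-H}$ and $Kh=1$. In the worst case, evaluation to small constant accuracy needs order $2^H$ trajectories, either for one target or on average. Selection costs at most $C(\log M)/n$, without knowledge of the dynamics.

The selection bound holds more generally when the targets' decision rules are drawn independently across time steps and average to the logging policy, since then $\bar w=1$. Restricting such a population to a fraction $\beta$ of its members gives $\bar w\le1/\beta$. For instance, one may keep only the policies that look best on the training data.

These gains concern average error and need a large population. With $K$ equally weighted targets, $\omega^2$ is at least $1/K$ times the squared modulus of any one of them.
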